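# Sparsest Cuts in Matroids: From Two Commodities to Many

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if max-flow equals min-cut for every instance with at most two commodities on a matroid, then the max-flow min-cut ratio for $k$ commodities on that matroid is $O(\log k)$. The hypothesis holds for graphs, for regular matroids and for all matroids that satisfy Menger's theorem, and the bound is tight. For regular matroids, that is, for flows governed by a totally unimodular matrix, the ratio is at most $36\ln 2k$. For these we also give a deterministic polynomial time algorithm that finds a cut of sparsity within $37\ln 2k$ of the optimum. When the commodities are arbitrary right-hand sides of a totally unimodular system with $m$ columns, the ratio is at most $18\ln 2m$, and this bound is achieved by an oblivious linear routing. The proofs use cut packings obtained from orthogonal projections.

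## 1 Introduction

A multicommodity flow problem can be stated without mentioning vertices. Represent each commodity by an edge joining its source to its sink. A path for the commodity is then a set of edges that closes a circuit with this edge, and a cut separates the commodity when it contains this edge. Circuits and cuts exist in every matroid, and so does the problem [16].

Let $f$ be the largest common fraction of the demands that can be shipped within the capacities, and let $\alpha$ be the least ratio of capacity to demand over all cuts. Always $f\le\alpha$, and $\alpha/f$ is the *max-flow min-cut ratio*. The main examples beyond graphs are the *regular* matroids. Here the incidence matrix of the network is replaced by an arbitrary totally unimodular matrix, and each commodity has to satisfy its own system of equations with this matrix.

Seymour studied when the ratio is exactly one. Call a matroid *$j$-flowing* if $f=\alpha$ for all instances on it with at most $j$ commodities. He proved that the 2-flowing matroids are the binary matroids with no $AG(3,2)$ or $S_8$ minor [16]. They include the regular matroids, the matroids that satisfy Menger's theorem [14], and the duals of these. With three commodities equality can fail even in graphs.

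Approximate theorems have been developed for graphs. Following Leighton and Rao [9], it was shown by Linial, London and Rabinovich [10] and by Aumann and Rabani [2] that the ratio for $k$ commodities is $O(\log k)$, and that this is tight. Both proofs use Bourgain's embedding [3]. Garg [6] recast the embedding as a *cut packing* and obtained the bound $2\mathcal H(n)$ for $n$ vertices, where $\mathcal H(n)$ is the harmonic sum. He argued that the theorem is combinatorial and owes nothing to geometry. His cuts are still grown from sets of vertices, however, and a matroid has no vertices. For regular matroids we know of no earlier bound better than $\lceil k/2\rceil$, which comes from shipping the commodities two at a time.

We prove that in every 2-flowing matroid

$$f\le\alpha\le O(\log 2k)\cdot f .$$

For regular matroids the factor is $36\ln 2k$, and a cut of nearly this quality can be found by linear programming and linear algebra. We also extend the $O(\log n)$ oblivious routing theorem of Räcke [12] from networks to all totally unimodular matrices. For graphs our constants are worse than Garg's; what is new is the range of the theorem.

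Regular matroids are glued together from graphic, cographic and small pieces [15], and a logarithmic bound is easy for each piece. The difficulty is that a constant factor lost at each gluing becomes a power of the size of the matroid. Such growth does occur: repeated 2-sums of any connected binary matroid that is not 1-flowing have polynomially large ratio (Theorem 7.4). We avoid it by drawing our cuts from an orthogonal projection. Projections split along the decomposition as exact sums, so the losses add, and their total telescopes. The decomposition is needed only in the analysis and not in the algorithm.

In a graph this projection describes electrical flows. Schild, Rao and Srivastava [13] showed that its entrywise absolute value has norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [8] improved this to $O(\log n)$ by following the entropy of a heat kernel, and Lemma 4.1 adapts their argument to a weighted set of terminals. Goranci et al. [7] used such bounds to build oblivious routings in graphs, and Section 6 follows their plan. Splitting a regular matroid at a central piece is used, for another purpose, by Aprile and Fiorini [1].

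Section 2 fixes notation. Section 3 constructs the cut packing for regular matroids, assuming an inequality on projections that is proved in Section 4. Section 5 gives the algorithm, and Section 6 treats arbitrary demand vectors. Section 7 passes from regular to 2-flowing matroids.

## 2 Notation and Preliminaries

We follow [11] for matroid terminology. Every 1-flowing matroid is binary [16], so throughout $M$ is a loopless binary matroid on a set $E$ of $m$ elements. An instance consists of capacities $\mathbf c:E\to\mathbf R^+$ and demands $\mathbf d:E\to\mathbf R^+$, where zero values are allowed. The $k\ge1$ elements of positive demand are the *commodities*.

A *path* for $e$ is either $\{e\}$ or a set $C-e$, where $C$ is a circuit containing $e$. A flow of throughput $f$ assigns non-negative values, of total $f\,\mathbf d(e)$, to the paths for each commodity $e$. The total value of the paths through an element may not exceed its capacity. From now on $f$ is the maximum throughput.

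A *cut* is a disjoint union of cocircuits. If $M$ is represented by vectors over $GF(2)$, the cuts are the sets on which some linear functional equals 1. We put $\alpha=\min_S\mathbf c(S)/\mathbf d(S)$, where $S$ ranges over the cuts of positive demand.

A *metric* is a function $l:E\to\mathbf R^+$ such that $l(e)\le l(P)$ for every path $P$ for $e$. Linear programming duality gives

$$f=\min_{l\text{ a metric}}\ \frac{\sum_e \mathbf c(e)l(e)}{\sum_e \mathbf d(e)l(e)} .$$

A subspace $R\subseteq\mathbf R^E$ is *regular* if it is the row space of a totally unimodular matrix. It *represents* the column matroid of that matrix. A vector *conforms* to $z$ if each of its non-zero entries has the sign of the same entry of $z$. The following facts are standard [11, 17].

* **(R1)** $R$ is regular if and only if every $z\in R$ is a positive combination of $\{0,\pm1\}$-vectors of $R$ that conform to $z$.
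* **(R2)** Regularity is preserved by taking orthogonal complements, by dropping coordinates, and by keeping only the vectors that vanish on given coordinates.
* **(R3)** Let $R$ represent $M$. The supports of the $\{0,\pm1\}$-vectors of $R$ are exactly the cuts, and those of $R^\perp$ are exactly the disjoint unions of circuits. Moreover $M$ determines $R$ up to negating coordinates.

**Claim 2.1** *Let $K\subseteq(\mathbf R^+)^E$ be a polyhedron closed under increasing coordinates. If for every strictly positive $w$ some $u\in K$ has $w\cdot u\le w\cdot b$, then $b\in K$.*

**Proof:** Otherwise some $w\ge0$ has $w\cdot b<\min_{u\in K}w\cdot u$. This remains true if every entry of $w$ is increased slightly. ■

## 3 Cut Packings

A *cut packing* assigns a value $y(S)\ge0$ to every cut $S$. Its *load* on $e$ is $\hat l(e)=\sum_{S\ni e}y(S)$. Let $l$ be an optimal metric. Suppose that $\hat l\ge l$ on the commodities and that $\sum_e\mathbf c(e)\hat l(e)\le\beta\sum_e\mathbf c(e)l(e)$. Then, as in [6],

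$$\min_{S:\,y(S)>0}\frac{\mathbf c(S)}{\mathbf d(S)}\ \le\ \frac{\sum_e\mathbf c(e)\hat l(e)}{\sum_e\mathbf d(e)\hat l(e)}\ \le\ \beta f. \tag{1}$$

Let $R$ be a regular space representing $M$. By (R1) and (R3), for every $z\in R$ the vector $|z|$ is the load of a packing. It remains to choose suitable vectors $z$.

Let $g:E\to[0,\infty]$ be an assignment of *conductances*. A vector $z\in R$ is *admissible* if it vanishes wherever $g=\infty$. With the convention $\infty\cdot0=0$, put

$$W_g=\{\sqrt g\,z:\ z\in R\text{ admissible}\},$$

where the product is taken coordinatewise. Let $\Pi_g$ be the matrix of the orthogonal projection onto $W_g$. For a matrix $B$ and a vector $x\ge0$ write

$$\Phi_x(B)=\sum_{e,s\in E}x(e)\,x(s)\,|B(e,s)| .$$

We need to treat some commodities better than others. A *priority* is a function $\nu:E\to\{0,1,2,\dots\}$ with total $N\ge1$. We denote its support by $D$ and put

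$$L(e)=\ln\frac{2N}{\max(\nu(e),1)}\ \ge\ \ln2 .$$

**Theorem 3.1** *Let $R$ be regular, let $\nu$ be a priority, and fix the conductances on $E-D$. There is a matrix $Q$, whose rows and columns indexed by $D$ are zero, such that for every choice of the conductances on $D$ and every $x\ge0$,*

$$\Phi_x(\Pi_g-Q)\le18\sum_e L(e)\,x(e)^2 .$$

If $\nu\equiv1$ then $Q=0$, and the theorem says that the entrywise absolute value of $\Pi_g$ has norm at most $18\ln2m$. For a general subspace this norm can be of order $\sqrt m$.

We now describe the packing. Let $l$ be a metric, and suppose for now that $l$ and $\mathbf c$ are strictly positive. Put $g=\mathbf c/l$, and let $g'$ be obtained from $g$ by making the conductances on $D$ infinite. Since $W_{g'}\subseteq W_g$, the columns of $\Pi_g-\Pi_{g'}$ lie in $W_g$. Hence every element $s$ gives a vector $z_s\in R$, defined by

$$z_s(e)=\sqrt{g(s)/g(e)}\ (\Pi_g-\Pi_{g'})(e,s).$$

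The element $s$ plays the part of Garg's seed set. Decompose each $z_s$ into cuts, scale their values by $l(s)$, and add. The resulting packing has load

$$\hat l(e)=\sum_s l(s)\,|z_s(e)| .$$

**Lemma 3.2** *This packing satisfies $\hat l\ge l$ on $D$, and $\sum_e\mathbf c(e)\hat l(e)\le36\sum_e\mathbf c(e)L(e)l(e)$.*

**Proof:** Put $x=\sqrt{\mathbf c\,l}$, so that $l\sqrt g=\mathbf c/\sqrt g=x$. Then

$$\sum_e\mathbf c(e)\hat l(e)=\Phi_x(\Pi_g-\Pi_{g'})\le\Phi_x(\Pi_g-Q)+\Phi_x(\Pi_{g'}-Q),$$

and Theorem 3.1 gives the second assertion.

Fix $e\in D$ and put $q(s)=z_s(e)$. Row $e$ of $\Pi_{g'}$ is zero, so for every $z\in R$

$$\sum_s q(s)z(s)=g(e)^{-1/2}\,\big(\Pi_g\sqrt g\,z\big)(e)=z(e).$$

Thus $q-1_e\in R^\perp$. Decompose this vector by (R1). The terms that are non-zero at $e$ have total weight $|1-q(e)|$, and the support of each contains a circuit through $e$. As $l$ is a metric,

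$$\sum_{s\ne e}l(s)|q(s)|\ge|1-q(e)|\,l(e).$$

Adding $|q(e)|\,l(e)$ gives $\hat l(e)\ge l(e)$. ■

**Theorem 3.3** *For every metric $l$ and priority $\nu$ on a regular matroid there is a cut packing with $\hat l\ge l$ on $D$ and $\hat l(e)\le36L(e)l(e)$ for all $e$. In particular, every instance on a regular matroid has $\alpha\le36\ln(2k)\,f$.*

**Proof:** Let $K$ consist of the vectors that dominate the load of some packing with $\hat l\ge l$ on $D$. If $l$ is strictly positive, Lemma 3.2 applies to every strictly positive $\mathbf c$, and Claim 2.1 gives $36L\,l\in K$. In general, apply this to the metric $l+\epsilon$ and let $\epsilon\to0$; the loads of packings form a closed cone. For the last statement let $\nu$ be the indicator of the commodities and use (1). ■

## 4 Proof of Theorem 3.1

We treat the pieces of Seymour's decomposition first and then glue them. Negating coordinates affects none of the statements, so by (R3) we may use any regular space that represents a given matroid.

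**Lemma 4.1** *If $R$ represents a graphic matroid, Theorem 3.1 holds with $2L(e)$ in place of $18L(e)$.*

**Proof:** Here $R$ consists of the vectors $\nabla h$, where $h$ is a function on the vertices and $\nabla h(e)=h(u)-h(v)$ for $e=(u,v)$. Call the ends of the edges in $D$ *terminals*. Let $Q$ project onto the subspace of $W_g$ that comes from functions $h$ vanishing on all terminals. Such a function has $\nabla h=0$ on $D$. So $Q$ has the required zero rows and columns, and does not depend on the conductances on $D$.

Let every $e\in D$ contribute $\nu(e)$ to a weight $\nu(a)$ at each of its ends $a$. Contract the edges of infinite conductance, adding the weights of merged vertices, and delete loops and edges of conductance zero. The removed edges have zero rows in $\Pi_g$ and $Q$. The terminals of the new graph are its vertices of positive weight. Their weights sum to $2N$, each is at least 1, and both ends of a remaining edge $e$ have weight at least $\nu(e)$.

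The matrix $\Pi_g-Q$ projects onto the vectors $\sqrt g\,\nabla h$ with $h$ harmonic at all non-terminals. It is block diagonal over the components, and is zero on a component without terminals. So consider one component with at least one edge and a non-empty terminal set $Z$. By continuity we may assume $x>0$.

For $p:Z\to\mathbf R$ let $\bar p(v)=\sum_{a\in Z}\omega(v,a)p(a)$ be its harmonic extension. Each $\omega(v,\cdot)$ is a probability distribution, concentrated at $v$ if $v$ is a terminal. Let $\Lambda$ be the Schur complement of the Laplacian onto $Z$. It is the Laplacian of a connected weighted graph on $Z$. For every function $h$ on the component, summation by parts gives

$$\sum_e g(e)\,\nabla\bar p(e)\,\nabla h(e)=\sum_{a\in Z}h(a)\,(\Lambda p)(a). \tag{2}$$

Give the terminals the masses

$$\mu(a)=\sum_{e=(u,v)}x(e)^2\big(\omega(u,a)+\omega(v,a)\big)>0 .$$

Let $p^a_t$ solve the heat equation $\mu\,\frac{d}{dt}p=-\Lambda p$ with $p^a_0=1_a/\mu(a)$. It is positive for $t>0$, satisfies $\sum_b\mu(b)p^a_t(b)=1$, and tends to the constant $1/\mu(Z)$. Put $w^a_t=\sqrt g\,\nabla\bar p^a_t$. We claim that on this component

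$$\Pi_g-Q=2\int_0^\infty\sum_a\mu(a)\,w^a_t(w^a_t)^T\,dt. \tag{3}$$

Indeed, take a basis of functions $\phi_j$, orthonormal with respect to $\mu$, with $\Lambda\phi_j=\lambda_j\mu\phi_j$. By (2) the vectors $v_j=\sqrt g\,\nabla\bar\phi_j$ are orthogonal and $\|v_j\|^2=\lambda_j$. They span the range of $\Pi_g-Q$. Since $p^a_t=\sum_j\exp(-\lambda_jt)\phi_j(a)\phi_j$, the integrand is $\sum_j\exp(-2\lambda_jt)v_jv_j^T$, and (3) follows.

Fix $a$ and $t>0$, and write $p=p^a_t$. By the choice of $\mu$,

$$\sum_{e=(u,v)}x(e)^2\big(\bar p(u)+\bar p(v)\big)=\sum_b\mu(b)p(b)=1 .$$

Apply the Cauchy–Schwarz inequality, then the fact that the logarithmic mean is at most the arithmetic mean, and then (2) with $h=\ln\bar p$:

$$
\begin{aligned}
\Big(\sum_e x(e)|w^a_t(e)|\Big)^2
&\le\sum_{e=(u,v)}g(e)\frac{(\nabla\bar p(e))^2}{\bar p(u)+\bar p(v)}\\
&\le\frac12\sum_e g(e)\,\nabla\bar p(e)\,\nabla(\ln\bar p)(e)\\
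&=-\frac12\,\frac d{dt}\sum_b\mu(b)\,p(b)\ln p(b).
\end{aligned}
$$

The last sum falls from $\ln(1/\mu(a))$ at $t=0$ to $\ln(1/\mu(Z))$ at $t=\infty$. By (3), the component therefore contributes to $\Phi_x(\Pi_g-Q)$ at most

$$\sum_a\mu(a)\ln\frac{\mu(Z)}{\mu(a)}\ \le\ \sum_a\mu(a)\ln\frac{2N}{\nu(a)} .$$

This is Gibbs' inequality, which applies because $\sum_a\nu(a)\le2N$. Substituting the definition of $\mu$ on the right, each end of an edge $e$ contributes at most $L(e)x(e)^2$. ■

Call a regular matroid *basic* if it is graphic, cographic or of rank at most 5.

**Lemma 4.2** *If $R$ represents a basic matroid, Theorem 3.1 holds with $2L(e)+1$ in place of $18L(e)$.*

**Proof:** Suppose the matroid is cographic. Let $E'$ be the set on which $0<g<\infty$, and let $I_X$ denote the projection onto the coordinates in $X$. Within $\mathbf R^{E'}$, the orthogonal complement of $W_g$ is the space $W_{1/g}$ formed from the graphic space $R^\perp$. Let $\Pi^*$ be the projection onto it, and let $Q^*$ be given by Lemma 4.1. Put $Q=I_{E'-D}-Q^*$. Then

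$$\Pi_g-Q=I_{E'\cap D}-(\Pi^*-Q^*),$$

which gives the bound.

If the rank is at most 5, take $Q=0$. The Frobenius norm of $\Pi_g$ is at most $\sqrt5$, so $\Phi_x(\Pi_g)\le\sqrt5\,\|x\|^2\le(2\ln2+1)\|x\|^2$. ■

We use Seymour's decomposition theorem [15] in the form given by Dinitz and Kortsarz [4]; see also [5].

> For every regular matroid $M$ there is a tree whose nodes are basic matroids, called *pieces*, with the following properties. Non-adjacent pieces are disjoint. Adjacent pieces share nothing, or one element, or a *triangle*, that is, a three-element circuit of both. The ground set $E$ consists of the unshared elements, and $M$ is the sum of the pieces.

The sum is usually defined through cycles. Passing to orthogonal complements over $GF(2)$, the definition says that the cuts of $M$ are the sets $S\cap E$, where $S$ meets every piece in a cut of that piece.

Represent each piece by a regular space. The sets that a piece shares with its neighbours are disjoint, so we can choose signs to make the three coordinates of every shared triangle sum to zero. The *space of a subtree* consists of the vectors, indexed by all elements of its pieces, whose restriction to each piece lies in the space of that piece.

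**Claim 4.1** *The space of every subtree is regular. Dropping the shared coordinates from the space of the whole tree gives a space that represents $M$.*

**Proof:** Add one piece at a time, along a shared set $T$. Given a vector $z$ of the enlarged space, decompose its restrictions to the two sides by (R1). Terms that vanish on $T$ are extended by zero to the other side.

For each non-zero pattern on $T$, the total weight of the terms with that pattern is determined by $z|_T$. This is clear when $|T|=1$. On a triangle we have $z|_T=(a,b,-a-b)$ with $a,b\ge0$, up to order and sign. The only conforming patterns are $(1,0,-1)$ and $(0,1,-1)$, and their weights must be $a$ and $b$. So the remaining terms on the two sides can be paired, and the enlarged space satisfies (R1).

The support of a $\{0,\pm1\}$-vector of the whole space meets every piece in a cut. Conversely, suppose $S$ meets every piece in a cut, and sign it in each piece by (R3). On a shared set the two signings agree or are opposite, so we can make them agree by working down the tree. Thus the whole space represents a matroid whose cuts are these sets $S$, and the restriction of that matroid to $E$ is $M$. ■

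We prove Theorem 3.1 by induction on $N$. Choose a *central* piece whose removal leaves subtrees of total priority at most $N/2$ each, and let $R_0$ be its space. For the $i$th subtree, let $X_i$ be the set of its elements that lie in $E$, let $N_i=\nu(X_i)$, and let $T_i$ be the set it shares with the central piece. Let $R_i$ be the space of the subtree, restricted to the coordinates $X_i\cup T_i$. A vector of $R$ is given by vectors of $R_0,R_1,R_2,\dots$ that agree on the sets $T_i$.

We next replace each subtree by conductances on $T_i$. Call $z\in R_i$ admissible if it vanishes on the elements of $X_i$ of infinite conductance. Let $\Gamma_i$ be the space of restrictions of admissible vectors to $T_i$, and put

$$W_i=\{\sqrt g\,z|_{X_i}:\ z\in R_i\text{ admissible},\ z|_{T_i}=0\}.$$

For $u\in\Gamma_i$, the vectors $\sqrt g\,z|_{X_i}$ with $z$ admissible and $z|_{T_i}=u$ form a coset of $W_i$. Let $h_i(u)$ be the shortest vector in this coset. It is linear in $u$ and orthogonal to $W_i$.

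**Claim 4.2** *There are conductances $\tilde g:T_i\to[0,\infty]$, depending only on the conductances on $X_i$, with the following properties. A vector $u\in\mathbf R^{T_i}$, with zero sum if $T_i$ is a triangle, lies in $\Gamma_i$ exactly when it vanishes wherever $\tilde g=\infty$. In that case $\|h_i(u)\|^2=\sum_{t\in T_i}\tilde g(t)u(t)^2$.*

**Proof:** The space $\Gamma_i$ is regular by (R2). If it is zero, take $\tilde g=\infty$.

If it has dimension one, it is spanned by a $\{0,\pm1\}$-vector $u$, which on a triangle has exactly one zero entry. Put $\tilde g=\infty$ at the zero entry, if there is one. Put $\tilde g=\|h_i(u)\|^2$ at one non-zero entry, and $\tilde g=0$ at any remaining entry.

Otherwise $T_i$ is a triangle and $\Gamma_i$ is the plane of vectors with zero sum. The three functions $u(t)^2$ are a basis for the quadratic forms on this plane. This determines real coefficients $\tilde g(t)$, and we must show that they are non-negative. By symmetry it is enough to treat the third. With $u'=(1,0,-1)$ and $u''=(0,1,-1)$, twice this coefficient equals

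$$\|h_i(u'+u'')\|^2-\|h_i(u')\|^2-\|h_i(u'')\|^2 .$$

Let $z$ be an admissible vector that gives $h_i(u'+u'')$, and decompose it by (R1). Each term restricts to $0$, $u'$ or $u''$ on $T_i$. Grouping the terms gives $z=z'+z''$, where $z'$ and $z''$ conform to $z$ and restrict to $u'$ and $u''$. Both are admissible, and $z(e)^2\ge z'(e)^2+z''(e)^2$ for every $e$. Hence the displayed quantity is non-negative. ■

By the claim, $\sqrt{\tilde g}\,u\mapsto h_i(u)$ is an isometry defined on a subspace of $\mathbf R^{T_i}$ of dimension at most two. Extend it by zero on the orthogonal complement to a matrix $J_i$. The squares of the entries of $J_i$ sum to at most 2.

Let $J$ be block diagonal, with the blocks $J_i$ and with the identity on the unshared elements of the central piece. On those elements put $\tilde g=g$. Let $\tilde W$ and $\tilde\Pi$ be the space and the projection formed from $R_0$ and $\tilde g$.

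By Claim 4.2, a vector of $R_0$ extends to an admissible vector of $R$ exactly when it is admissible for $\tilde g$. Therefore $W_g$ is the orthogonal sum of $J\tilde W$ and the spaces $W_i$, and $J$ is an isometry on $\tilde W$. Writing $\Pi_i$ for the projection onto $W_i$, we obtain

$$\Pi_g=J\tilde\Pi J^T+\sum_i\Pi_i . \tag{4}$$

Each $\Pi_i$ is formed from a regular space on $X_i$, by (R2). If $N_i\ge1$, let $Q_i$ be given by induction. If $N_i=0$, put $Q_i=\Pi_i$.

In the central piece give each element of $T_i$ priority $N_i$, and let the unshared elements keep their priorities. The total is at most $3N$. The conductances of the elements of priority zero do not depend on $g|_D$. Let $\tilde Q$ be given by Lemma 4.2, or put $\tilde Q=\tilde\Pi$ if all these priorities are zero. Define

$$Q=J\tilde QJ^T+\sum_iQ_i .$$

The first term involves $J_i$ only when $N_i=0$. So $Q$ does not depend on $g|_D$, and its rows and columns indexed by $D$ are zero.

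Put $\tilde x(t)=\sum_e x(e)|J(e,t)|$. By the Cauchy–Schwarz inequality, $\sum_{t\in T_i}\tilde x(t)^2\le2\sum_{e\in X_i}x(e)^2$. By (4),

$$\Phi_x(\Pi_g-Q)\le\Phi_{\tilde x}(\tilde\Pi-\tilde Q)+\sum_{i:\,N_i\ge1}\Phi_x(\Pi_i-Q_i).$$

Bound the first term by Lemma 4.2 and the others by induction, and collect the coefficient of $x(e)^2$. If $e\in X_i$ and $N_i\ge1$, it is at most

$$4\ln\frac{6N}{N_i}+2+18\ln\frac{2N_i}{\max(\nu(e),1)}\ =\ 18L(e)+4\ln6+2-14\ln\frac N{N_i}.$$

This is at most $18L(e)$, since $N/N_i\ge2$ and $4\ln6+2<14\ln2$. For every other element the coefficient is at most $4(L(e)+\ln3)+2\le18L(e)$. This proves Theorem 3.1.

## 5 A $37\ln2k$-approximation algorithm for regular matroids

Let the matroid be given by a totally unimodular matrix $A$ of full row rank, with row space $R$, and let $\mathbf c$ and $\mathbf d$ be rational.

By (R3) and the proof of Lemma 3.2, $l\ge0$ is a metric exactly when $\sum_s l(s)|q(s)|\ge l(e)$ for all $e$ and all $q\in1_e+R^\perp$. By duality, this says that for each $e$ some $z\in R$ has $z(e)=l(e)$ and $|z|\le l$. Hence an optimal metric, scaled so that $\sum_e\mathbf d(e)l(e)=1$, is found by a linear program of polynomial size.

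If $f=0$, some commodity is not spanned by the elements of positive capacity, and Gaussian elimination finds a cocircuit of capacity zero that contains it. Otherwise add $\epsilon>0$ to all lengths and capacities, with $\epsilon$ small enough that $\sum_e\mathbf c(e)l(e)$ grows from $f$ to at most $37f/36$.

Let $G$ be the diagonal matrix with entries $\mathbf c(e)/l(e)$. Let the rows of $B$ be a basis for the vectors of $R$ that vanish on the commodities. The vectors $z_s$ of Section 3 are the columns of the rational matrix

$$A^T(AGA^T)^{-1}AG-B^T(BGB^T)^{-1}BG .$$

Decompose each column by repeatedly subtracting a conforming vector of $R$ of minimal support, scaled so that one more coordinate vanishes. This takes polynomial time and yields at most $m^2$ cuts in all. Return the one that is sparsest for the original capacities. Lemma 3.2 and the averaging in (1) give the following.

**Theorem 5.1** *Given a totally unimodular representation of a regular matroid and an instance with $k$ commodities, a cut of sparsity at most $37\ln(2k)\,f$ can be found in deterministic polynomial time.*

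## 6 Arbitrary Demand Vectors

So far every commodity has been a column of $A$. Now let the commodities be arbitrary vectors $b_1,\dots,b_k$ in the column space. We also allow side constraints: $A$ is a totally unimodular matrix with $t\ge0$ arbitrary real rows appended.

The capacities are positive. We seek flows $q_i$ with $Aq_i=b_i$ and $\sum_i|q_i(e)|\le\beta\,\mathbf c(e)$ for all $e$, and we call $\beta$ the *congestion*. A necessary condition for congestion 1 is the

**Cut condition:** $\ \sum_i|\pi^Tb_i|\le\sum_e\mathbf c(e)\,|(A^T\pi)(e)|\ $ for all vectors $\pi$.

When $t=0$, (R1) shows that it suffices to check those $\pi$ for which $A^T\pi$ is a signed cut.

**Theorem 6.1** *There is a matrix $F$, depending only on $A$ and $\mathbf c$, such that whenever $b_1,\dots,b_k$ satisfy the cut condition, the vectors $Fb_i$ are flows for them with congestion at most $\beta=18\ln2m+\sqrt t$.*

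**Proof:** Take any strictly positive $l$, put $g=\mathbf c/l$ and $x=\sqrt{\mathbf c\,l}$, and let $G$ be the diagonal matrix of $g$. Let $\Pi$ project onto the row space of $AG^{1/2}$. It is the sum of the projection for the totally unimodular rows and a projection of rank at most $t$. The latter has Frobenius norm at most $\sqrt t$. So Theorem 3.1 with $\nu\equiv1$ gives $\Phi_x(\Pi)\le\beta\|x\|^2$.

Using the pseudoinverse, put $F=GA^T(AGA^T)^{+}$. Then $AFA=A$ and $FA=G^{1/2}\Pi G^{-1/2}$, and hence

$$\sum_s l(s)\sum_e\mathbf c(e)\,|(FA)(s,e)|=\Phi_x(\Pi)\le\beta\sum_s l(s)\mathbf c(s).$$

Since $l$ was arbitrary, Claim 2.1 gives a single $F$ with $AFA=A$ and $\sum_e\mathbf c(e)|(FA)(s,e)|\le\beta\,\mathbf c(s)$ for every $s$. Then $AFb_i=b_i$. Applying the cut condition with row $s$ of $F$ as $\pi$ gives $\sum_i|(Fb_i)(s)|\le\beta\,\mathbf c(s)$. ■

Both terms in $\beta$ are needed, up to constant factors. The first is needed for graphs [9]. For the second, let the columns of $A$ form a 4-wise independent family of $m=O(t^2)$ vectors in $\{\pm1\}^t$, each of capacity $\sqrt{3t}/m$, and let the $b_i$ be the $t$ unit vectors. Comparing second and fourth moments shows that the average of $|(A^T\pi)(e)|$ is at least $\|\pi\|_2/\sqrt3$, so the cut condition holds. Each flow has $\ell_1$-norm at least 1, so the congestion is at least $\sqrt{t/3}$.

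## 7 2-flowing Matroids

A 2-flowing matroid need not have a real representation, so projections are no longer available. We glue cut packings directly, and for this we need the priorities in Theorem 3.3.

**Theorem 7.1** *Let $M$ be obtained by direct sums and 2-sums from regular matroids and from 1-flowing binary matroids of rank at most $r$. Then every instance on $M$ has $\alpha\le150(r+1)\ln(2k)\,f$.*

A binary matroid with no $AG(3,2)$ or $S_8$ minor is obtained by direct sums and 2-sums from regular matroids and copies of the Fano matroid and its dual ([16]; see also [11, Section 12.2]). These two matroids have ranks 3 and 4. They are 1-flowing by Seymour's characterization of 2-flowing matroids, as are the regular matroids. So Theorem 7.1 with $r=4$ gives our main result.

**Theorem 7.2** *Every instance with $k$ commodities on a 2-flowing matroid has $f\le\alpha\le750\ln(2k)\,f$.*

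To prove Theorem 7.1 we construct, for each metric $l$, a packing with $\hat l\ge l$ on the commodities and $\hat l\le150(r+1)\ln(2k)\,l$ everywhere. Direct summands can be treated separately. So let the pieces form a tree in which adjacent pieces share one element, their *base point*.

Represent the pieces over $GF(2)$ in independent spaces, and identify the two copies of each base point. We keep the base points as elements. Cuts of this larger matroid restrict to cuts of $M$. The metric extends to it: give the base points a large length, and then replace every length by that of a shortest path. As in Theorem 3.3 we may assume $l>0$.

**Claim 7.1** *Suppose two subtrees have only a base point $t$ in common, and carry packings with the same load on $t$. Then their union has a packing with the same loads as these two.*

**Proof:** View cuts as linear functionals. Extend those that vanish on $t$ by zero to the other side. The remaining functionals have the same total value on both sides, so they can be paired. ■

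**Claim 7.2** *For every subtree and every element $t$ of it, there is a packing $\sigma_t$ on the subtree with load $l(t)$ on $t$ and load at most $l$ everywhere.*

**Proof:** Consider a piece containing $t$. By duality, the largest total value of cuts through $t$ that can be packed with load at most $l$ is the minimum of $\sum_e\mathbf c(e)l(e)$ over all $\mathbf c\ge0$ that give each such cut capacity at least 1. The piece is 1-flowing, so such a $\mathbf c$ supports a unit flow for $t$, and $\sum_e\mathbf c(e)l(e)\ge l(t)$. This gives the packing on the piece.

Its load on a base point $t'$ is $\theta\,l(t')$ for some $\theta\le1$. By induction there is a packing $\sigma_{t'}$ on the subtree beyond $t'$. Attach $\theta\sigma_{t'}$ by Claim 7.1. ■

**Lemma 7.3** *Suppose the pieces form a path. Let $\nu$ be a priority, let $t$ be an element, and put $\gamma=75(r+1)$. There is a packing with $\hat l(t)=l(t)$, with $\hat l\ge l$ on $D$, and with $\hat l(e)\le\gamma L(e)l(e)$ for all $e$.*

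**Proof:** Let $V$ be the span of the elements. For $v\in V$ let $\|v\|$ be the least length of a set of elements with sum $v$, and put $|v|=\min(\|v\|,\|v+t\|)$. Both functions are subadditive. Also $\|e\|=l(e)$ for every element $e$, and $|t|=0$. We first find a packing $\tau$ whose load satisfies

$$\hat\tau(e)\ge|e|\ \text{ on }D,\qquad \hat\tau(e)\le\big(36(r+1)L(e)+r\big)\,|e|\ \text{ for all }e. \tag{5}$$

For each non-regular piece, let $U$ be the span of the at most two base points that it shares with its neighbours on the path. Replace the piece by the non-zero vectors of $U$, which form at most a triangle. The resulting matroid $M'$ is a parallel connection of regular matroids, and so is regular.

In the span of each non-regular piece choose $p_1,p_2,\dots$ in turn, letting $p_j$ minimize $|p_j|$ among the vectors outside the span of $U$ and $p_1,\dots,p_{j-1}$. The chosen vectors, over all pieces, form a basis of $V$ modulo the span of $M'$. Every element $e$ can now be written uniquely as

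$$e=e'+\sum_{j\in I}p_j,\qquad |I|\le r,$$

where $e'$ is zero or an element of $M'$. By the choice of $p_j$ we have $|p_j|\le|e|$ for $j\in I$. Hence $|e'|\le(r+1)|e|$.

Move the priority of each $e$ to $e'$, discarding it if $e'=0$. Apply Theorem 3.3 to $M'$ with the metric $|\cdot|$, or take the empty packing if no priority remains. The new value of $L$ at $e'$ is at most $L(e)$. Extend the functionals of this packing by zero on the chosen vectors. For each chosen vector $p_j$ add, with value $|p_j|$, the functional that is 1 on $p_j$ and zero on $M'$ and on the other chosen vectors.

This is $\tau$. Its load on $e$ is its load on $e'$ plus $\sum_{j\in I}|p_j|$, which gives (5).

Now take the packing $\sigma_t+2\tau$. Its load on $t$ is $l(t)$, since $|t|=0$. Its load on $e$ is at most

$$\big(1+72(r+1)L(e)+2r\big)\,l(e)\le\gamma L(e)l(e).$$

Finally let $e\in D$. If $|e|=\|e\|$, then (5) already gives $\hat l(e)\ge l(e)$. Otherwise $|e|=\|e+t\|$. The load $\hat\sigma_t$ is defined on all of $V$ and is subadditive, so $\hat\sigma_t(v)\le\|v\|$ for every $v$. Therefore

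$$\hat\sigma_t(e)\ge\hat\sigma_t(t)-\hat\sigma_t(e+t)\ge\|t\|-\|e+t\|\ge l(e)-2|e|,$$

and $2\tau$ supplies the missing $2|e|$. ■

**Proof of Theorem 7.1:** Root the tree. Consider a piece together with its descendants, and suppose that they contain $n\ge1$ commodities. Let $t$ be any element of the top piece. We show by induction on $n$ that this subtree has a packing with $\hat l(t)=l(t)$, with $\hat l\ge l$ on its commodities, and with $\hat l\le2\gamma\ln(2n)\,l$ everywhere.

Descend from the top piece to a leaf, always entering a child whose subtree has the most commodities. The $i$th subtree hanging off this path has $n_i\le n/2$ commodities and is attached at a base point $t_i$. Give $t_i$ priority $n_i$, and give each commodity on the path priority 1. The total is $n$.

Apply Lemma 7.3 to the path, and write the load on $t_i$ as $\theta_i\,l(t_i)$. All loads on the path are at most $\gamma\ln(2n)\,l$.

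If $n_i=0$, use the packing $\theta_i\sigma_{t_i}$ on the $i$th subtree. Its loads are at most $\gamma\ln(2n)\,l$.

If $n_i\ge1$, then $1\le\theta_i\le\gamma\ln(2n/n_i)$. Use the packing given by induction for $t_i$, plus $(\theta_i-1)\sigma_{t_i}$. Since $n/n_i\ge2$, the ratio of load to length is at most

$$2\gamma\ln(2n_i)+\gamma\ln(2n/n_i)\le2\gamma\ln(2n).$$

In both cases the load on $t_i$ is $\theta_i\,l(t_i)$, so Claim 7.1 joins the packings. This completes the induction. At the root, (1) gives the theorem. ■

The assumption that the pieces are 1-flowing cannot be dropped. This follows by the standard device of substituting an instance into itself.

**Theorem 7.4** *Let $M_1$ be a connected binary matroid that is not 1-flowing. There is an $\epsilon>0$ such that, for arbitrarily large $m$, some 2-sum of copies of $M_1$ with $m$ elements carries a single commodity instance with $\alpha/f\ge m^\epsilon$.*

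**Proof:** Take an instance on $M_1$ with one commodity $t$, of unit demand, and with $f<\alpha$. The capacity of $t$ contributes equally to $f$ and to $\alpha$, so we may set it to zero. Scale so that $\alpha=1$, and take an optimal metric with $l(t)=1$. Then $\theta=\sum_e\mathbf c(e)l(e)<1$.

Obtain $M_{j+1}$ from $M_1$ by taking, at every $e\ne t$, a 2-sum with a copy of $M_j$ along its commodity. In that copy multiply the capacities by $\mathbf c(e)$ and the lengths by $l(e)$.

A circuit of $M_{j+1}$ through $t$ comes from a circuit of $M_1$ through $t$, with each other element replaced by the rest of a circuit through the base point of its copy. The same holds for cocircuits. By induction, in $M_j$ every path for $t$ has length at least 1, every cut through $t$ has capacity at least 1, and $\sum_e\mathbf c(e)l(e)=\theta^j$. So $\alpha/f\ge\theta^{-j}$, while $M_j$ has $(|E(M_1)|-1)^j+1$ elements. ■

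Thus, in a class generated under direct sums and 2-sums by the regular matroids and finitely many other binary matroids, the worst ratio is either $\Theta(\log k)$ or unbounded already for $k=1$. We do not know whether the logarithmic bound holds for every 1-flowing matroid.

## References

[1] M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. *Mathematics of Operations Research*, 47(1):540–559, 2022.

[2] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1):291–301, 1998.

[3] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52(1):46–52, 1985.

[4] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM Journal on Computing*, 43(5):1807–1830, 2014.

[5] F.V. Fomin, P.A. Golovach, D. Lokshtanov, and S. Saurabh. Spanning circuits in regular matroids. *ACM Transactions on Algorithms*, 15(4), 2019.

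[6] N. Garg. Approximating sparsest cuts. Manuscript, Max-Planck-Institut für Informatik, Saarbrücken.

[7] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A.R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. In *Proceedings, Innovations in Theoretical Computer Science*, 2024.

[8] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[9] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[10] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[11] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[12] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings, ACM Symposium on Theory of Computing*, pages 255–264, 2008.

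[13] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[14] P.D. Seymour. The matroids with the max-flow min-cut property. *Journal of Combinatorial Theory, Series B*, 23:189–222, 1977.

[15] P.D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[16] P.D. Seymour. Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290, 1981.

[17] W.T. Tutte. Lectures on matroids. *Journal of Research of the National Bureau of Standards*, 69B:1–47, 1965.
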